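\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Lz}{\mathbb L}
\newcommand{\Hz}{\mathbb H}
\newcommand{\Dz}{\mathbb D}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\1}{\mathds 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\hpen}{\widehat{\mathrm{pen}}}
\newcommand{\bc}{{\bm c}}
\newcommand{\tc}{{\tilde{\bm c}}}
\newcommand{\bk}{{\bm k}}
\newcommand{\hk}{{\widehat{\bm k}}}
\newcommand{\bs}{{\bm s}}
\newcommand{\bt}{{\bm t}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bY}{{\bm Y}}
\newcommand{\bg}{{\bm\gamma}}
\newcommand{\mm}{{\bm m}}
\newcommand{\one}{{\bm 1}}

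\title{An elementary proof of the oracle inequality for anisotropic\\
multiplicative deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of a density on $\R_+^d$ from data multiplied by noise
of known distribution. Brenner Miguel proved an oracle inequality for a spectral
cut-off estimator whose anisotropic cut-off is selected from the data. We give a
short, self-contained proof which needs neither Talagrand's inequality nor a
truncation of the sample. It consists of a pointwise comparison of Mellin
transforms and an exponential bound obtained from the concavity of the square
root. The same argument lowers the required number of moments from $7$ to any
$p>4$, and the penalty constant from $144$ to $16$. We also give a short proof
of the matching minimax lower bound over Mellin--Sobolev ellipsoids.
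\end{abstract}

\section{Introduction}

This note is concerned with recovering the density $f$ of a random vector
$\bm X$ in $\R_+^d=(0,\infty)^d$ when only the componentwise product
$\bY=\bm X\bm U$ can be observed. The error $\bm U$ takes values in $\R_+^d$, is
independent of $\bm X$, and its density $g$ is known. The data are $n$
independent copies $\bY_1,\dots,\bY_n$ of $\bY$, with common density
\[
f_{\bY}(\by)=(f*g)(\by):=\int_{\R_+^d}f(\by/\bm u)\,g(\bm u)\,
\frac{d\bm u}{u_1\cdots u_d}.
\]

For additive errors, a cut-off chosen by penalised contrast was analysed in
\cite{CRT}, and anisotropic procedures were developed in \cite{CL,Dussap}. For
multiplicative errors and $d=1$, estimators built on the Mellin transform appear
in \cite{BG} for the pointwise risk and in \cite{BCJ} for the global risk.
Unknown error distributions are treated in \cite{BJS,JS}.

The multivariate theory is due to Brenner Miguel \cite{BM}. Its main result,
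Theorem~2 of \cite{BM}, says that a penalised choice among rectangular frequency
windows achieves the best trade-off between bias and penalty, up to a factor $3$
and a remainder of order $1/n$. Theorem~1 of \cite{BM} shows that the resulting
rate cannot be improved. The proof of the oracle inequality writes the
stochastic error as the supremum of an empirical process and splits this process
into a bounded and an unbounded part. The first part is controlled by
Talagrand's inequality \cite{Tal,KR}, the second by seven moments and an
estimate of the number of windows. The later univariate treatment in \cite{BJS}
has the same splitting and uses Talagrand's inequality with eight moments. We
know of no earlier proof that avoids these tools. For regression with Rademacher
errors, a streamlined account of model selection is given in \cite{MR}; it rests
on Marton's transportation inequality.

We prove the oracle inequality from the Plancherel identity, the convolution
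theorem and elementary inequalities. The stochastic error is a sum of
independent vectors in a Hilbert space, and we follow the smoothed norm
$\phi(x)=(1+\|x\|^2)^{1/2}$ along its partial sums. Concavity of the square root
gives
\[
\phi(x+z)-\phi(x)\le\langle x/\phi(x),z\rangle+\tfrac12\|z\|^2 .
\]
To first order, each observation therefore acts in a single direction, and the
variance in one direction is a small fraction of the total variance. This yields
the required concentration in a few lines (Lemma~\ref{lem:exp}). Large
observations are paid for by one sample mean, common to all windows, so the
windows need not be counted.

The ingredients of Lemma~\ref{lem:exp} have precedents. Supermartingales formed
from a smooth function of the norm are central to Pinelis \cite{Pin}, and
functions like $\phi$ are used with It\^o's formula for diffusions in Hilbert
spaces, see \cite{ChowM}. Pathwise reductions of a vector martingale to a scalar
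one are given in \cite{RS} and \cite[Appendix~C]{CM}. Subtracting a power of the
increments in the exponent is a known device for unbounded scalar martingales,
see for instance \cite{FGL}. The closest inequalities that separate directional
from total variance are those of Einmahl and Li \cite{EL}, deduced from
\cite{KR}, and of Janz \cite{Janz}, obtained for bounded increments from a
log-determinant supermartingale. None of these results is used below.

Section~\ref{sec:mm} introduces the estimator and states the lower bound.
Section~\ref{sec:dd} states the oracle inequality, and Section~\ref{sec:ex}
contains an example and a comparison with \cite{BM}. The proofs are collected in
the Appendix. That of the oracle inequality consists of \ref{a:prel} and
\ref{a:dd} and does not depend on \ref{a:mm}.

\section{Minimax theory}\label{sec:mm}

The setting is that of \cite{BM}. Products, quotients and logarithms of vectors
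are taken componentwise. We write $\bx^{\bm a}:=\prod_{j=1}^dx_j^{a_j}$,
$\one:=(1,\dots,1)$ and $\N:=\{1,2,\dots\}$. In particular
$\bk^{\one}=k_1\cdots k_d$.

\subsection{The Mellin transform}

For $\bc\in\R^d$ let $\Lz^1_\bc:=\Lz^1(\R_+^d,\bx^{\bc-\one}d\bx)$ and
$\Lz^2_\bc:=\Lz^2(\R_+^d,\bx^{2\bc-\one}d\bx)$, and let $\|\cdot\|_\bc$ be the
norm of $\Lz^2_\bc$. Let $\Hz$ be the space of square integrable complex
functions on $\R^d$, regarded as a real Hilbert space with
\[
\langle u,w\rangle:=(2\pi)^{-d}\operatorname{Re}\int_{\R^d}u(\bt)
\overline{w(\bt)}\,d\bt,\qquad\|u\|^2:=\langle u,u\rangle .
\]
The Mellin transform of $h\in\Lz^1_\bc$ is
$\M_\bc[h](\bt):=\int_{\R_+^d}\bx^{\bc-\one+i\bt}h(\bx)\,d\bx$. In the variable
$\log\bx$ it is the Fourier transform of $\bx^\bc h(\bx)$, so the following
facts are standard. The convolution theorem
$\M_\bc[h_1*h_2]=\M_\bc[h_1]\M_\bc[h_2]$ holds on $\Lz^1_\bc$, and
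$\Lz^2_\bc*\Lz^1_\bc\subset\Lz^2_\bc$. By Plancherel's theorem, $\M_\bc$ extends
from $\Lz^1_\bc\cap\Lz^2_\bc$ to an isometry of $\Lz^2_\bc$ onto $\Hz$. For
integrable $H\in\Hz$,
\begin{equation}\label{eq:inv}
\M_\bc^{-1}[H](\bx)=(2\pi)^{-d}\int_{\R^d}\bx^{-\bc-i\bt}H(\bt)\,d\bt .
\end{equation}

\subsection{Estimation strategy}

Let $f\in\Lz^2_\bc$ and $\sigma:=\E(\bY^{2(\bc-\one)})<\infty$. Then
$f,g\in\Lz^1_\bc$, because
$\E(\bm X^{\bc-\one})\E(\bm U^{\bc-\one})\le\sigma^{1/2}$. Suppose that the
continuous function $\M_\bc[g]$ has no zeros. By the convolution theorem,
\[
\widehat F(\bt):=\frac1n\sum_{j=1}^n\frac{\bY_j^{\bc-\one+i\bt}}{\M_\bc[g](\bt)}
\qquad\text{has expectation}\qquad F(\bt):=\M_\bc[f](\bt).
\]
For $\bk\in\N^d$ put $Q_\bk:=\prod_{j=1}^d[-k_j,k_j]$ and
\[
\widehat f_\bk:=\M_\bc^{-1}[\1_{Q_\bk}\widehat F],\qquad
f_\bk:=\M_\bc^{-1}[\1_{Q_\bk}F],\qquad
\Delta_g(\bk):=(2\pi)^{-d}\int_{Q_\bk}|\M_\bc[g](\bt)|^{-2}d\bt .
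\]
The variance of $\widehat F(\bt)$ is at most
$\sigma n^{-1}|\M_\bc[g](\bt)|^{-2}$. Integration over $Q_\bk$ gives
\begin{equation}\label{eq:var}
\E\|\widehat f_\bk-f_\bk\|_\bc^2\le\sigma\Delta_g(\bk)/n .
\end{equation}

\subsection{Noise assumption}

We assume that, for some $\bg\in[0,\infty)^d$ and $c_g,C_g>0$,
\begin{equation}\label{G1}\tag{G1}
c_g\prod_{j=1}^d(1+t_j^2)^{-\gamma_j/2}\le|\M_\bc[g](\bt)|\le
C_g\prod_{j=1}^d(1+t_j^2)^{-\gamma_j/2},\qquad\bt\in\R^d .
\end{equation}
On $Q_\bk$ we have $t_j^2\le1+t_j^2\le2k_j^2$. Hence there is a constant $C$,
depending only on $\bg,c_g,C_g$, such that for all $\bk\in\N^d$
\begin{equation}\label{eq:noise}
\sup_{Q_\bk}|\M_\bc[g]|^{-2}\le C\bk^{2\bg},\qquad
C^{-1}\bk^{2\bg+\one}\le\Delta_g(\bk)\le C\bk^{2\bg+\one}.
\end{equation}

\subsection{Regularity spaces}

For $\bs\in\R_+^d$ the anisotropic Mellin--Sobolev norm is given by
\[
|h|_{\bs,\bc}^2:=\sum_{j=1}^d\int_{\R^d}(1+|t_j|)^{2s_j}|\M_\bc[h](\bt)|^2d\bt .
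\]
Let $\Dz^\bs_\bc(L)$ be the set of densities $f\in\Lz^2_\bc$ with
$|f|_{\bs,\bc}^2\le L$ and $\E_f(\bm X^{2(\bc-\one)})\le L$. Outside $Q_\bk$
some $|t_j|$ exceeds $k_j$, so such densities satisfy
\begin{equation}\label{eq:bias}
\|f-f_\bk\|_\bc^2\le L\sum_{j=1}^dk_j^{-2s_j}.
\end{equation}
Define $\rho_n\in(0,1]$ and $\bm K=\bm K(n)\in\N^d$ by
\[
\rho_n^2:=n^{-1/(1+\frac12\sum_{j=1}^d(2\gamma_j+1)/s_j)},\qquad
K_j:=\lceil\rho_n^{-1/s_j}\rceil .
\]
Since $\rho_n^{-1/s_j}\le K_j\le2\rho_n^{-1/s_j}$, we have
\begin{equation}\label{eq:K}
1\le\rho_nK_j^{s_j}\le2^{s_j},\qquad
n\rho_n^2\le\bm K^{2\bg+\one}\le2^{\sum_j(2\gamma_j+1)}\,n\rho_n^2 .
\end{equation}
If $\E(\bm U^{2(\bc-\one)})<\infty$, then \eqref{eq:var}--\eqref{eq:K} show that
the risk of $\widehat f_{\bm K}$ is $O(\rho_n^2)$ uniformly over
$\Dz^\bs_\bc(L)$.

\subsection{Lower bound}

For $\bc\in\R_+^d$ set $\tilde c_j:=1/2$ if $c_j>1/2$ and $\tilde c_j:=0$
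otherwise. The lower bound of \cite{BM} is stated under the further condition
\begin{equation}\label{G2}\tag{G2}
g=0\text{ outside }(0,1)^d,\qquad g\in\Lz^1_\tc,\qquad
\text{\eqref{G1} holds with $\M_\tc[g]$ in place of $\M_\bc[g]$}.
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{BM}}]\label{th:lower}
Let $\bs,\bg\in\N^d$ and $\bc\in\R_+^d$, and let $g$ satisfy \eqref{G1} and
\eqref{G2}. There are $\kappa=\kappa(g,\bc)>0$ and $L_0=L_0(\bs,g,\bc)$ such
that, whenever $L\ge L_0$ and $n\in\N$, every estimator $\widehat f$ computed
from $\bY_1,\dots,\bY_n$ satisfies
\[
\sup_{f\in\Dz^\bs_\bc(L)}\E\|\widehat f-f\|_\bc^2\ge\kappa\rho_n^2 .
\]
\end{theorem}

The proof in \ref{a:mm} takes from \cite{BM} the reference density and the idea
of differentiating a bump $\bg$ times. We place the bumps on a logarithmic
scale, as in \cite{BG}, and compare hypotheses by Assouad's method, see
\cite[Chapter~2]{Tsy}. Only one bump at a time then has to be convolved with
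$g$. No packing lemma is needed, and $g$ need not factorise.

\section{Data-driven method}\label{sec:dd}

The cut-off $\bm K$ requires knowledge of $\bs$. The rule of \cite{BM} selects
instead from
\[
\K_n:=\{\bk\in\N^d:\Delta_g(\bk)\le n\}.
\]
This set is finite by \eqref{eq:noise}. We suppose that it is non-empty, since
otherwise the rule is not defined. For $\chi>0$ let
\[
\pen(\bk):=\chi\sigma\frac{\Delta_g(\bk)}n,\qquad
\hpen(\bk):=\chi\widehat\sigma\frac{\Delta_g(\bk)}n,\qquad
\widehat\sigma:=\frac1n\sum_{j=1}^n\bY_j^{2(\bc-\one)},
\]
and let $\hk$ be a measurable choice of
\begin{equation}\label{eq:rule}
\hk\in\operatorname*{arg\,min}_{\bk\in\K_n}
\bigl(-\|\widehat f_\bk\|_\bc^2+\hpen(\bk)\bigr).
\end{equation}

\begin{theorem}\label{th:oracle}
Let $f\in\Lz^2_\bc$ and let $g$ satisfy \eqref{G1}. Suppose that
$B:=\|\bx^{2\bc-\one}f_\bY\|_\infty<\infty$ and that
$\mu:=\E(\bY^{p(\bc-\one)})<\infty$ for some $p>4$. If $\chi\ge16$, then
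\[
\E\|f-\widehat f_\hk\|_\bc^2\le
3\inf_{\bk\in\K_n}\bigl(\|f-f_\bk\|_\bc^2+\pen(\bk)\bigr)+\frac Cn ,
\]
where $C$ depends only on $p,\mu,\sigma,B$ and the constants in \eqref{G1}.
\end{theorem}

Theorem~2 of \cite{BM} is the case $p=7$, $\chi\ge144$. As in that paper, it
follows that $\widehat f_\hk$ attains the rate of Theorem~\ref{th:lower} without
knowledge of $\bs$.

\begin{corollary}\label{cor}
If, in addition, $f\in\Dz^\bs_\bc(L)$, then
$\E\|f-\widehat f_\hk\|_\bc^2\le C\rho_n^2$, where $C$ may now also depend on
$\chi$, $\bs$ and $L$.
\end{corollary}

\section{Example and comment}\label{sec:ex}

\subsection{Example}

Take $d=1$ and $c=1/2$, so that the risk is unweighted. Let $f(x)=x^2e^{-x}/2$
and $g(x)=x^{-2}\1_{(1,\infty)}(x)$. Then $\M_{1/2}[g](t)=(3/2-it)^{-1}$, so
\eqref{G1} holds with $\gamma=1$. Moreover $f_Y\le\|f\|_\infty$, and
$\E(Y^{-p/2})$ is finite exactly when $p<6$, for $p>0$. Thus
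Theorem~\ref{th:oracle} applies with $p=5$, although the seventh moment is
infinite.

\subsection{Comment}

Our proof of Theorem~\ref{th:oracle} shares two features with that of \cite{BM}:
the usual reduction to the largest excess of the stochastic error over the
penalty, and the use of $B$ to bound directional variances. The reduction is
done here by integrating one inequality between complex numbers, with no
enveloping window and no scalar products to estimate. Lemma~\ref{lem:exp}, which
is proved in full, replaces Talagrand's inequality together with the truncation
and the bound on $|\K_n|$. The randomness of the penalty is absorbed by
completing a square. We have not tried to optimise the constant $16$.

\appendix
\section{Appendix}

\subsection{Preliminaries}\label{a:prel}

\begin{lemma}\label{lem:exp}
Let $Z_1,\dots,Z_n$ be i.i.d.\ centred random vectors in a separable real
Hilbert space. Suppose that, for some $v>0$,
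\[
\E\|Z_1\|^2\le1,\qquad\E\|Z_1\|^4\le nv,\qquad
\E\langle u,Z_1\rangle^2\le v\quad\text{whenever }\|u\|\le1 .
\]
Put $S:=n^{-1/2}\sum_{j=1}^nZ_j$. Then, for all $\lambda>0$ and $q\ge1$,
\[
\E\exp\Bigl(\lambda\|S\|-\lambda^qn^{-q/2}\sum_{j=1}^n\|Z_j\|^q\Bigr)
\le\exp\bigl(\tfrac32\lambda+3\lambda^2v\bigr).
\]
\end{lemma}

\begin{proof}
Let $\phi(x):=(1+\|x\|^2)^{1/2}$, $z_j:=n^{-1/2}Z_j$, $x_0:=0$ and
$x_j:=z_1+\dots+z_j$. The function $\phi$ is $1$-Lipschitz, it is at least $1$,
and the square root is concave. Hence $D_j:=\phi(x_j)-\phi(x_{j-1})$ satisfies
\[
D_j\le\|z_j\|\qquad\text{and}\qquad
D_j\le A_j:=\Bigl\langle\frac{x_{j-1}}{\phi(x_{j-1})},z_j\Bigr\rangle
+\frac{\|z_j\|^2}2 .
\]
Write $\E_j$ for the expectation given $Z_1,\dots,Z_{j-1}$. Since
$\|x_{j-1}\|\le\phi(x_{j-1})$, the assumptions give $\E_jA_j\le1/(2n)$ and
$\E_jA_j^2\le2v/n+v/(2n)\le3v/n$.

As $y-y^q\le1$ for $y\ge0$, we have
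$\lambda D_j-(\lambda\|z_j\|)^q\le\min(1,\lambda A_j)$. Also
$e^{\min(1,y)}\le1+y+y^2$ for every real $y$. Therefore
\[
\E_j\exp\bigl(\lambda D_j-(\lambda\|z_j\|)^q\bigr)
\le1+\lambda\E_jA_j+\lambda^2\E_jA_j^2
\le\exp\Bigl(\frac{\lambda/2+3\lambda^2v}n\Bigr).
\]
Apply this successively for $j=n,\dots,1$, and use
$\|S\|\le\phi(x_n)=1+\sum_{j=1}^nD_j$.
\end{proof}

\subsection{Proofs of Section \ref{sec:mm}}\label{a:mm}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{th:lower}}]
Constants $C$ depend only on $g$ and $\bc$, and constants $C_\bs$ may also
depend on $\bs$.

\emph{Bumps.} Let $\bm K$ be as in \eqref{eq:K}, put $N:=\bm K^\one$, and let
$\mm$ run through the $N$ points of $\prod_j\{0,\dots,K_j-1\}$. For
$\varphi\in C_c^\infty((0,1)^d)$ define
\[
\varphi_\mm(\bx):=\bx^{-\one}\varphi(\bm K\log\bx-\mm).
\]
These functions are supported in the disjoint cells
$I_\mm:=\{\bx:\bm K\log\bx-\mm\in(0,1)^d\}\subset(1,e)^d$. For
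$\bm a\in\{\bc,\tc\}$, the substitution $\bm z=\log\bx$ gives
\begin{equation}\label{eq:size}
\frac1{CN}\int|\varphi|^2\le\|\varphi_\mm\|_{\bm a}^2\le\frac CN\int|\varphi|^2
\end{equation}
and $\M_{\bm a}[\varphi_\mm](\bt)=
\int e^{\sum_j(a_j-1+it_j)z_j}\varphi(\bm K\bm z-\mm)\,d\bm z$. Integrating by
parts, we obtain
\begin{equation}\label{eq:parts}
(a_j-1+it_j)\,\M_{\bm a}[\varphi_\mm](\bt)
=-K_j\,\M_{\bm a}[(\partial_j\varphi)_\mm](\bt).
\end{equation}
Fix a real, non-zero $\eta\in C_c^\infty((0,1)^d)$ and let
$\psi:=\partial_1^{\gamma_1}\cdots\partial_d^{\gamma_d}\eta$. Then $\psi\ne0$
and $\int\psi=0$, so each $\psi_\mm$ has integral zero.

\emph{Hypotheses.} Consider the density
$f_o(\bx):=\bx^{\one-2\tc}e^{-x_1-\dots-x_d}$ and, for
$\theta=(\theta_\mm)\in\{0,1\}^N$,
\[
f_\theta:=f_o+\varepsilon\rho_n\sum_\mm\theta_\mm\psi_\mm .
\]
On $(1,e)^d$ we have $f_o\ge e^{-de}$ and $|\psi_\mm|\le\|\psi\|_\infty$. For
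small $\varepsilon=\varepsilon(g,\bc)\in(0,1]$ it follows that
$f_o/2\le f_\theta\le2f_o$, so $f_\theta$ is a density. Since $c_j>\tilde c_j$,
\[
\int\bx^{2(\bc-\one)}f_\theta(\bx)\,d\bx\le
2\prod_j\Gamma(2c_j-2\tilde c_j)<\infty .
\]
The transform $\M_\bc[f_o](\bt)=\prod_j\Gamma(c_j+1-2\tilde c_j+it_j)$ decays
exponentially by Stirling's formula, so $|f_o|_{\bs,\bc}<\infty$. Next,
$(1+|t_j|)^{2s_j}\le4^{s_j}(1+|c_j-1+it_j|^{2s_j})$. By \eqref{eq:parts},
Plancherel's identity and the disjointness of the cells,
\[
|f_\theta-f_o|_{\bs,\bc}^2\le C_\bs\rho_n^2\sum_{j=1}^d\sum_\mm
\Bigl(\|\psi_\mm\|_\bc^2+K_j^{2s_j}\|(\partial_j^{s_j}\psi)_\mm\|_\bc^2\Bigr).
\]
By \eqref{eq:size} and \eqref{eq:K} this is at most $C_\bs$. Thus all $f_\theta$
belong to $\Dz^\bs_\bc(L_0)$ for some $L_0=L_0(\bs,g,\bc)$.

\emph{Neighbouring hypotheses.} Let $P_\theta:=f_\theta*g$. For
$\by\in(0,e)^d$,
\[
P_\theta(\by)\ge\frac12\,\by^{\one-2\tc}\int_{(0,1)^d}
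\bm u^{2(\tc-\one)}\exp\Bigl(-\sum_j\frac e{u_j}\Bigr)g(\bm u)\,d\bm u
\ge C^{-1}\by^{\one-2\tc}.
\]
Let $\theta$ and $\theta'$ differ exactly at $\mm$. Then
$P_{\theta'}-P_\theta=\pm\varepsilon\rho_n\,\psi_\mm*g$ vanishes outside
$(0,e)^d$. From \eqref{eq:parts}, \eqref{G2} and
$|\tilde c_j-1+it_j|^2\le1+t_j^2$ we get
$|\M_\tc[\psi_\mm*g]|\le C\bm K^{-\bg}|\M_\tc[\eta_\mm]|$. Plancherel's
identity, \eqref{eq:size} and \eqref{eq:K} now yield
\[
\int\frac{(P_{\theta'}-P_\theta)^2}{P_\theta}
\le C\varepsilon^2\rho_n^2\|\psi_\mm*g\|_\tc^2
\le C\varepsilon^2\rho_n^2\bm K^{-2\bg-\one}\le\frac{C\varepsilon^2}n .
\]
By the Cauchy--Schwarz inequality,
$(\int|P_{\theta'}^{\otimes n}-P_\theta^{\otimes n}|)^2\le
(1+C\varepsilon^2/n)^n-1$. We decrease $\varepsilon$ until
$C\varepsilon^2\le\log2$. Then
$\int\min(P_\theta^{\otimes n},P_{\theta'}^{\otimes n})\ge1/2$.

\emph{Averaging.} Put
$\ell_\mm(\theta):=\|\1_{I_\mm}(\widehat f-f_\theta)\|_\bc^2$. For
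$\theta,\theta'$ as above and every sample,
$\ell_\mm(\theta)+\ell_\mm(\theta')\ge
\frac12\varepsilon^2\rho_n^2\|\psi_\mm\|_\bc^2$. Consequently
\[
\E_\theta\ell_\mm(\theta)+\E_{\theta'}\ell_\mm(\theta')\ge
\tfrac14\varepsilon^2\rho_n^2\|\psi_\mm\|_\bc^2 .
\]
Average over $\theta$, sum over $\mm$ and use \eqref{eq:size}:
\[
\max_\theta\E_\theta\|\widehat f-f_\theta\|_\bc^2\ge
\tfrac18\varepsilon^2\rho_n^2\sum_\mm\|\psi_\mm\|_\bc^2
\ge C^{-1}\varepsilon^2\rho_n^2 .\qedhere
\]
\end{proof}

\subsection{Proofs of Section \ref{sec:dd}}\label{a:dd}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{th:oracle}}]
Constants $C$ depend only on the quantities listed in the theorem. Throughout,
$\bk\in\K_n$.

\emph{Step 1: a pointwise comparison.} Let $a:=\1_{Q_\bk}$, $b:=\1_{Q_\hk}$ and
$G:=\widehat F-F$. At every frequency,
\[
|F-b\widehat F|^2+\tfrac32(b-a)|\widehat F|^2\le3(1-a)|F|^2+(3a+4b)|G|^2 .
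\]
This is clear where $a=b$. In the other two cases it reads
$|\widehat F|^2\le2|F|^2+2|G|^2$ and $|F|^2\le\frac32|\widehat F|^2+3|G|^2$, and
both follow from the Cauchy--Schwarz inequality. Integrate over $\R^d$, and note
that $\|\widehat f_\hk\|_\bc^2-\|\widehat f_\bk\|_\bc^2\ge\hpen(\hk)-\hpen(\bk)$
by \eqref{eq:rule}. This gives
\[
\|f-\widehat f_\hk\|_\bc^2\le3\|f-f_\bk\|_\bc^2
+3\|\widehat f_\bk-f_\bk\|_\bc^2+\tfrac32\hpen(\bk)+4\Xi,
\]
where
\[
\Xi:=\max_{\bm l\in\K_n}
\bigl(\|\widehat f_{\bm l}-f_{\bm l}\|_\bc^2-\tfrac38\hpen(\bm l)\bigr).
\]
By \eqref{eq:var}, the two middle terms have total expectation at most
$(3/\chi+3/2)\pen(\bk)\le3\pen(\bk)$. It remains to prove that $\E\,\Xi\le C/n$.

\emph{Step 2: the hypotheses of Lemma \ref{lem:exp}.} Define random elements of
$\Hz$ by
\[
\xi_j(\bt):=\frac{\1_{Q_\bk}(\bt)}{\sqrt{\sigma\Delta_g(\bk)}}\,
\frac{\bY_j^{\bc-\one+i\bt}}{\M_\bc[g](\bt)},\qquad
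Z_j:=\xi_j-\E\xi_j,\qquad S_\bk:=n^{-1/2}\sum_{j=1}^nZ_j ,
\]
so that
\begin{equation}\label{eq:S}
\|\widehat f_\bk-f_\bk\|_\bc^2=\frac{\sigma\Delta_g(\bk)}n\,\|S_\bk\|^2 .
\end{equation}
The norm $W_j:=\|\xi_j\|=\sigma^{-1/2}\bY_j^{\bc-\one}$ does not depend on
$\bk$, and $\E W_j^2=1$. Hence $\E\|Z_j\|^2\le1$ and $\|Z_j\|\le1+W_j$.

For $\|u\|\le1$ let $h:=\M_\bc^{-1}[\1_{Q_\bk}u/\overline{\M_\bc[g]}]$. By
\eqref{eq:inv},
$\langle u,\xi_1\rangle=(\sigma\Delta_g(\bk))^{-1/2}\,\bY_1^{2\bc-\one}
\operatorname{Re}h(\bY_1)$. The definition of $B$, Plancherel's identity and
\eqref{eq:noise} therefore give
\[
\E\langle u,Z_1\rangle^2\le\E\langle u,\xi_1\rangle^2
\le\frac{B\|h\|_\bc^2}{\sigma\Delta_g(\bk)}
\le\frac{B\sup_{Q_\bk}|\M_\bc[g]|^{-2}}{\sigma\Delta_g(\bk)}
\le\frac C{\bk^\one}.
\]
Moreover $\bk^\one\le C\Delta_g(\bk)\le Cn$, so
$\E\|Z_1\|^4\le\E(1+W_1)^4\le Cn/\bk^\one$. Thus Lemma~\ref{lem:exp} applies
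with $v=C/\bk^\one$.

\emph{Step 3: the choice of $\lambda$.} Let $q:=p/2>2$ and
\[
R:=\frac1n\sum_{j=1}^n\frac{(1+W_j)^q}{\E(1+W_1)^q},\qquad
r:=\frac{\widehat\sigma}\sigma=\frac1n\sum_{j=1}^nW_j^2 .
\]
Both sample means have expectation $1$ and variance at most $C/n$, because
$\mu<\infty$. Take $\lambda_\bk:=\varepsilon(\bk^\one)^\alpha$ with
$\alpha:=(q-2)/(2q-2)\in(0,1)$. Since $1\le\bk^\one\le Cn$, we have
$\lambda_\bk v\le C\varepsilon$ and
$\lambda_\bk^{q-1}n^{-q/2}\le C\varepsilon^{q-1}/n$. We can therefore fix
$\varepsilon>0$, independently of $\bk$ and $n$, such that
\[
3\lambda_\bk v\le\frac18,\qquad
\lambda_\bk^{q-1}n^{-q/2}\sum_{j=1}^n\|Z_j\|^q\le\frac R4 .
\]
For $T_\bk:=\|S_\bk\|-R/4-7/4$, Lemma~\ref{lem:exp} now gives
$\E e^{\lambda_\bk T_\bk}\le e^{-\lambda_\bk/8}$. As $(y_+)^2\le e^y$ for real
$y$, where $y_+:=\max(y,0)$, it follows that
\begin{equation}\label{eq:sum}
\sum_{\bk\in\K_n}\Delta_g(\bk)\,\E(T_\bk)_+^2\le
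C\sum_{\bk\in\N^d}\bk^{2\bg+\one}\lambda_\bk^{-2}e^{-\lambda_\bk/8}\le C .
\end{equation}
The series converges because $e^{-\lambda_\bk/8}$ decays faster than every power
of $k_1\cdots k_d$.

\emph{Step 4: conclusion.} We have $\|S_\bk\|\le2+|R-1|/4+(T_\bk)_+$. Apply
$(x+y+z)^2\le\frac54x^2+10y^2+10z^2$, and then $5\le6r+9(r-1)^2$, which is the
inequality $(3r-2)^2\ge0$. We obtain
\[
\|S_\bk\|^2-6r\le9(r-1)^2+(R-1)^2+10(T_\bk)_+^2 .
\]
Multiply by $\sigma\Delta_g(\bk)/n$, which is at most $\sigma$. Since
$\chi\ge16$, we have $\frac38\hpen(\bk)\ge6r\sigma\Delta_g(\bk)/n$, and
\eqref{eq:S} yields
\[
\Xi\le9\sigma(r-1)^2+\sigma(R-1)^2
+\frac{10\sigma}n\sum_{\bk\in\K_n}\Delta_g(\bk)(T_\bk)_+^2 .
\]
By \eqref{eq:sum}, $\E\,\Xi\le9\sigma\Var(r)+\sigma\Var(R)+C/n\le C/n$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Corollary \ref{cor}}]
By \eqref{eq:noise} and \eqref{eq:K}, $\Delta_g(\bm K)\le C_1n\rho_n^2$ for a
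constant $C_1$. If $C_1\rho_n^2\le1$, then $\bm K\in\K_n$, and by
\eqref{eq:bias} the infimum in Theorem~\ref{th:oracle} is at most
$(dL+\chi\sigma C_1)\rho_n^2$. Otherwise any $\bk\in\K_n$ bounds the infimum by
$dL+\chi\sigma\le(dL+\chi\sigma)C_1\rho_n^2$. Finally, $1/n\le\rho_n^2$.
\end{proof}

\end{document}
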